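# Optimal Reductions for Contextual Dueling Bandits without Realizability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider contextual dueling bandits with $K$ arms, general preferences, and an online square loss oracle for a class $\mathcal F$. Saha and Krishnamurthy obtain best-response regret $O(\sqrt{KT\,\mathrm{Reg}_{\rm Sq}(T)})$ when a member of $\mathcal F$ describes the preferences exactly. We remove this assumption. With the same oracle and polynomial overhead, our algorithm has regret $O(\sqrt{KT(\mathrm{Reg}_{\rm Sq}(T)+C_2)})$ against arbitrary, adaptively chosen preferences, where $C_2$ is their unknown cumulative squared distance to $\mathcal F$. We prove a matching lower bound for black-box reductions. The factor $K$ can also be replaced by the dimension of a known action embedding. Our main tool is a polynomial-time reduction that turns any contextual bandit algorithm for adaptive contexts into a dueling algorithm with the same regret, plus one. For finite classes, it lowers the price of misspecification to twice the cumulative distance, and the factor two is optimal.

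## 1 Introduction

Systems that learn from people often collect comparisons, since choosing between two options is easier than scoring them. Dueling bandits (Yue et al., 2012) model this feedback, and the contextual version of Dudík et al. (2015) lets preferences depend on side information. The preferences of a population can be cyclic, so the natural target in each context is a distribution over actions that no action beats on average.

Saha and Krishnamurthy (2022) measure progress toward this target by *best-response regret*. They minimize it by an efficient reduction to online regression, assuming that the regression class contains the true preferences. This assumption is fragile: models are approximate, tastes drift, and some raters are malicious. Their algorithm can suffer linear regret if the assumption fails in only $O(\sqrt T)$ rounds (Appendix A). This raises a question:

> *Can best-response regret be minimized efficiently, with the same oracle, when the preferences lie at an unknown distance from the model class?*

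We show that it can, and we determine the price up to a constant factor.

### 1.1 Our contributions

Let $\mathcal P$ be the set of skew-symmetric matrices in $[-1,1]^{K\times K}$. In round $t$, an adaptive environment selects a context $x_t\in\mathcal X$ and a hidden matrix $P_t\in\mathcal P$. The learner sees $x_t$, draws a duel $(a_t,b_t)$ from a distribution $\pi_t$ on $[K]^2$, and observes $o_t\in\{\pm1\}$ with mean $P_t[a_t,b_t]$. Its best-response regret is

$$
\mathrm{BR}_T=\sum_{t=1}^T\max_{a\in[K]}\ \tfrac12\,\mathbb E_{(a_t,b_t)\sim\pi_t}\big[P_t[a,a_t]+P_t[a,b_t]\big].
$$

Let $\mathcal F$ be a class of maps $\mathcal X\to\mathcal P$. For $f\in\mathcal F$, put

$$
\varepsilon_t=\max_{a,b}\big|P_t[a,b]-f(x_t)[a,b]\big|,\qquad C_1(f)=\sum_{t=1}^T\varepsilon_t,\qquad C_2(f)=\sum_{t=1}^T\varepsilon_t^2 .
$$

**Assumption (informal).** The learner has an online square loss oracle for $\mathcal F$ with a known regret bound $\mathrm{Reg}_{\rm Sq}(T)\ge1$. For each $x$, it knows a subspace of dimension at most $d$ that contains the columns of every $f(x)$. This second condition always holds with $d=K$.

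**Theorem 1.** *For every environment and every $f\in\mathcal F$, Algorithm* SymDB *satisfies*

$$
\mathbb E[\mathrm{BR}_T]\le O\Big(\sqrt{dT\big(\mathrm{Reg}_{\rm Sq}(T)+\mathbb E\,C_2(f)\big)}\Big).
$$

*It needs no information about $C_2$. Each round uses one oracle update, $O(K^2\log T)$ oracle predictions, and $\mathrm{poly}(K,\log T)$ further computation.*

Taking $P_t=f^\star(x_t)$ and $d=K$ recovers the bound of Saha and Krishnamurthy (2022, Theorem 1), with no logarithmic loss. Model error $\varepsilon$ in every round adds $O(\varepsilon\sqrt d\,T)$, and $C$ arbitrary rounds add $O(\sqrt{dTC})$. If $C_2$ were known, retuning their learning rate would give the bound with $d=K$. Adapting to it is difficult because the observed outcomes do not reveal the best-response regret (Remark 1).

**Other contributions.**

**(1)** We reduce best-response regret to ordinary contextual bandit regret in polynomial time, at an additive cost of one (Sec. 3).

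**(2)** For finite classes we obtain regret $\sqrt{8KT\log|\mathcal F|}+2C_1+1$, in time polynomial in $|\mathcal F|$ and $K$. The factor $2$ cannot be lowered (Sec. 3.1).

**(3)** We prove that Theorem 1 is optimal among learners that access $\mathcal F$ only through the oracle, unless they update it exponentially many times in $\mathrm{Reg}_{\rm Sq}(T)$ (Sec. 5).

### 1.2 Related work

**Non-contextual dueling bandits.** For a fixed matrix, the last-iterate result of Zhang (2026) gives best-response regret $\tilde O(\sqrt{KT})$. Agarwal et al. (2021) and Saha and Gaillard (2022) tolerate corruption when competing with a Condorcet winner. We do not assume that such a winner exists.

**Contextual dueling bandits.** The closest work is Saha and Krishnamurthy (2022), whose objective and oracle we keep. Saha and Schapire (2025) study offline oracles and continuous actions, and Lee et al. (2026) study regularized objectives under generalized bilinear preferences. Di et al. (2024) allow flipped labels in a linear utility model. Dudík et al. (2015) need no realizability, but compete only with a fixed policy. We know of no earlier best-response guarantee for general classes that adapts optimally to unknown misspecification.

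**Misspecified contextual bandits.** For numerical rewards, Foster et al. (2020) extend the reduction of Foster and Rakhlin (2020) to unknown misspecification. They obtain $O(\sqrt{dT\,\mathrm{Reg}_{\rm Sq}(T)\log T}+\sqrt{dTC_2})$, and we borrow their use of one oracle copy per learning rate. Their main theorem has an extra logarithm and is stated for oblivious contexts, whereas our reduction creates adaptive ones. We therefore combine the copies differently, using geometric sampling probabilities as in Lykouris et al. (2018) and reward comparisons as in Pacchiano et al. (2022).

**Games and fixed points.** Foster et al. (2023) use fixed-point theorems to bound the decision-estimation coefficient of a game by single-agent coefficients. Our reduction is an algorithmic counterpart for duels: it accepts any bandit algorithm and runs in polynomial time. It uses the "ellipsoid against hope" method of Papadimitriou and Roughgarden (2008), which has also been applied to expected variational inequalities (Zhang et al., 2025).

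## 2 Problem Setup

**Notation.** We assume $K,T\ge2$ and write $\Delta_K$ for the probability simplex. For matrices, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ are the Frobenius inner product and norm, and $\|\cdot\|_1$ is the sum of absolute entries. A distribution $\pi$ on $[K]^2$ is viewed as a matrix, with marginals $\pi^\ell=\pi\mathbf 1$ and $\pi^r=\pi^\top\mathbf 1$. Running times count arithmetic operations and calls to solvers for linear and convex quadratic programs of polynomial size.

### 2.1 Online Regression Oracle

The oracle receives $z_i=(x,a,b)$, predicts $\hat y_i\in[-1,1]$, and is then updated with a label $y_i\in[-1,1]$. It can be asked for predictions without being updated. We write $f(z)=f(x)[a,b]$.

**Assumption 1.** For every sequence of at most $T$ examples and every $f\in\mathcal F$,

$$
\sum_i\Big((\hat y_i-y_i)^2-(f(z_i)-y_i)^2\Big)\le\mathrm{Reg}_{\rm Sq}(T).
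$$

A guarantee for length exactly $T$ implies this one, by padding the sequence with examples labeled by $f$.

### 2.2 Setup and Objective

The protocol is that of Sec. 1.1. The pair $(x_t,P_t)$ may depend on everything that happened before round $t$, including the learner's past random choices. We write $\mathbb E_t$ for expectation given this past and $(x_t,P_t)$. The comparator $f$ is fixed in advance and is used only in the analysis.

**Assumption 2.** Given $x$, the learner has a basis for a subspace $V(x)\subseteq\mathbb R^K$ of dimension at most $d$, where $1\le d\le K$. This subspace contains all columns of $f(x)$, for every $f\in\mathcal F$.

The choice $V(x)=\mathbb R^K$ is always valid. If $f(x)[a,b]=\psi(x,a)^\top M_f(x)\psi(x,b)$ for known features $\psi\in\mathbb R^d$, one can take the column space of the $K\times d$ feature matrix. The matrices $P_t$ need not respect this structure.

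**Remark 1 (Outcomes hide the regret).** If both arms are drawn independently from $p$, the outcome has mean $p^\top P_tp=0$, however poor $p$ is. Candidate learners therefore cannot be ranked by their average outcomes. One could test $p$ against a challenger, but the challenger's arm is also charged in $\mathrm{BR}_T$, and a good response to $p$ may itself be easy to beat.

## 3 Warm up: A Reduction to Contextual Bandits

We resolve this difficulty by arranging that the challenger and its target have almost the same distribution. Call any map $\phi:\Delta_K\to\Delta_K$ a *response rule*. It need not be continuous.

**Lemma 2 (Symmetrization).** *Let $\phi$ be a response rule and $\tau\in(0,1]$. With $\mathrm{poly}(K,\log(1/\tau))$ time and evaluations of $\phi$, one can find a finitely supported distribution $\nu$ on $\Delta_K$ such that $\pi=\mathbb E_{p\sim\nu}[\phi(p)p^\top]$ satisfies $\|\pi-\pi^\top\|_1\le\tau$. Consequently, for all $P\in\mathcal P$ and $a\in[K]$,*

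$$
\tfrac12\big(P(\pi^\ell+\pi^r)\big)[a]\le\mathbb E_{p\sim\nu}\big[(Pp)[a]-\phi(p)^\top Pp\big]+\tau. \tag{1}
$$

*Proof.* Run the central-cut ellipsoid method in the space of skew-symmetric matrices, which has dimension $m=\binom K2$. Start from the Frobenius unit ball.

At the center $M_i$, solve a linear program to find $p_i\in\Delta_K$ with $M_ip_i\le0$ coordinatewise. Such a point exists because a skew-symmetric game has value zero. Put $D_i=\phi(p_i)p_i^\top-p_i\phi(p_i)^\top$. Then

$$
\|D_i\|_F\le2,\qquad \langle M_i,D_i\rangle=2\phi(p_i)^\top M_ip_i\le0 .
$$

If $D_i=0$, return the point mass at $p_i$. Otherwise keep the halfspace $\{M:\langle M-M_i,D_i\rangle\ge0\}$.

Let $r=\tau/K$ and make $n=1+\lceil2m(m+1)\log(4/r)\rceil$ cuts. Suppose that the convex hull of $D_1,\dots,D_n$ is at Frobenius distance more than $r$ from zero. Then some skew-symmetric $U$ of unit norm has $\langle U,D_i\rangle>r$ for all $i$. Every $M$ within distance $r/4$ of $U/2$ satisfies $\langle M,D_i\rangle\ge0\ge\langle M_i,D_i\rangle$. This ball lies in the unit ball, has relative volume $(r/4)^m$, and survives all cuts. But each cut multiplies the volume of the ellipsoid by at most $e^{-1/(2m+2)}$, a contradiction.

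Hence some convex combination satisfies $\|\sum_i\nu_iD_i\|_1\le Kr=\tau$, and a linear program finds one. Giving $p_i$ mass $\nu_i$ proves the first claim.

For (1), note that $\pi^r=\mathbb E_\nu[p]$ and $\|\pi^\ell-\pi^r\|_1\le\tau$. So the left side is at most $\mathbb E_\nu(Pp)[a]+\tau/2$. By skew-symmetry,

$$
\mathbb E_\nu[\phi(p)^\top Pp]=\langle P,\pi\rangle=\tfrac12\langle P,\pi-\pi^\top\rangle\le\tau/2 .
$$

Combining these two bounds gives (1). ∎

Now let $\mathsf A$ be a $K$-armed contextual bandit algorithm with context space $\mathcal X\times\Delta_K$. Let $\phi_t(p)$ be the action distribution that it would use in round $t$ on context $(x_t,p)$. The reduction has three steps in each round.

1. Compute $\nu_t$ from Lemma 2 for $\phi_t$, with $\tau=1/T$.
2. Draw $p_t\sim\nu_t$, and then independently draw $a_t\sim\phi_t(p_t)$ and $b_t\sim p_t$.
3. Play $(a_t,b_t)$. Give $\mathsf A$ the context $(x_t,p_t)$, the action $a_t$, and the reward $o_t$.

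Given $p_t$ and $a_t$, the reward has mean $(P_tp_t)[a_t]$. Thus $\mathsf A$ faces a bandit problem with adaptively chosen contexts, in which its regret is

$$
\mathrm{CB}_T=\sum_{t=1}^T\Big(\max_a(P_tp_t)[a]-(P_tp_t)[a_t]\Big).
$$

**Theorem 3.** *For every $\mathsf A$ and every environment, $\mathbb E[\mathrm{BR}_T]\le\mathbb E[\mathrm{CB}_T]+1$. Each round uses $\mathrm{poly}(K,\log T)$ time and evaluations of $\phi_t$.*

*Proof.* The duel has law $\pi_t=\mathbb E_{\nu_t}[\phi_t(p)p^\top]$. Maximize (1) over $a$, move the maximum inside the expectation, and sum over rounds:

$$
\mathrm{BR}_T\le1+\sum_{t=1}^T\mathbb E_{p\sim\nu_t}\Big[\max_a(P_tp)[a]-\phi_t(p)^\top P_tp\Big]. \tag{2}
$$

The $t$-th summand is the conditional expectation of the $t$-th term of $\mathrm{CB}_T$. ∎

### 3.1 Regret Analysis for Finite Classes

Let each $f\in\mathcal F$ act as an expert that recommends its own best response, $\beta_f(x,p)\in\arg\max_a(f(x)p)[a]$. Take $\mathsf A$ to be Exp4 (Auer et al., 2002) over these experts.

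**Theorem 4.** *Let $2\le|\mathcal F|<\infty$. This algorithm runs in time $\mathrm{poly}(|\mathcal F|,K,\log T)$ per round, and for every environment and $f\in\mathcal F$,*

$$
\mathbb E[\mathrm{BR}_T]\le\sqrt{8KT\log|\mathcal F|}+2\,\mathbb E\,C_1(f)+1 .
$$

Three comments precede the proof.

1. No bound of the form $o(T)+c\,C_1$ with $c<2$ holds for all $K$ and all finite classes (Appendix B).
2. The theorem extends to infinite classes through a uniform $\varepsilon$-cover, at an added cost of $2\varepsilon T$.
3. One may add a policy class $\Pi$ to the experts. By (1), the same algorithm then also has expected regret at most $\sqrt{8KT\log(|\mathcal F|+|\Pi|)}+1$ against each policy, whatever $C_1$ is.

*Proof.* Let $\phi_t(p)$ be the law of $\beta_f(x_t,p)$ when $f$ is drawn with probability proportional to $\exp(-\eta\sum_{s<t}\hat\ell_s[\beta_f(x_s,p_s)])$. Here

$$
q_t=\phi_t(p_t),\qquad \hat\ell_t[a]=\frac{1-o_t}{2}\cdot\frac{\mathbf 1\{a_t=a\}}{q_t[a]},
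$$

with $0/0=0$. The standard exponential weights inequality for nonnegative losses gives

$$
\sum_t\Big(q_t^\top\hat\ell_t-\hat\ell_t[\beta_f(x_t,p_t)]\Big)\le\frac{\log|\mathcal F|}{\eta}+\frac\eta2\sum_t\sum_aq_t[a]\,\hat\ell_t[a]^2 .
$$

Every recommended arm $a$ has $q_t[a]>0$, so $\hat\ell_t[a]$ has conditional mean $(1-(P_tp_t)[a])/2$. The inner sum on the right has conditional mean at most $K$. With $\eta=\sqrt{2\log|\mathcal F|/(KT)}$, we get

$$
\mathbb E\sum_t\Big((P_tp_t)[\beta_f(x_t,p_t)]-(P_tp_t)[a_t]\Big)\le\sqrt{8KT\log|\mathcal F|}.
$$

The vectors $P_tp_t$ and $f(x_t)p_t$ differ by at most $\varepsilon_t$ in each coordinate. So the arm $\beta_f(x_t,p_t)$ is within $2\varepsilon_t$ of optimal, and Theorem 3 finishes the proof. ∎

## 4 Main result: General function classes

We now build a response rule from the oracle. The first ingredient is a per-round inequality for a single arm. Its proof is the information ratio argument of Russo and Van Roy (2016), combined with a minimax swap as in Foster et al. (2021).

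**Lemma 5.** *Let $V\subseteq\mathbb R^K$ be a subspace of dimension at most $d$, let $\hat v\in[-1,1]^K$, and let $\gamma>0$. In time $\mathrm{poly}(K,\log(2+\gamma))$, one can deterministically compute $q=\mathrm{Explore}(V,\hat v,\gamma)\in\Delta_K$ such that, for all $v\in V\cap[-1,1]^K$ and $a\in[K]$,*

$$
v[a]-q^\top v-\gamma\sum_bq[b]\big(v[b]-\hat v[b]\big)^2\le d/\gamma .
$$

*Proof.* We first show that the value $d/(4\gamma)$ is attainable. The left side is affine in $q$ and continuous on a compact domain. By the minimax theorem, it suffices to find, for each distribution of $(v,a)$, a $q$ that attains this value in expectation.

Take $q$ to be the law of $a$, and put $\bar v=\mathbb Ev$. Let $e_1,\dots,e_n$ be an orthonormal basis of the image of $V$ in $L^2(q)$, so $n\le d$. Put $\kappa(b)^2=\sum_ie_i[b]^2$. Then $\mathbb E\kappa(a)^2=n$. By Cauchy–Schwarz, $|u[b]|\le\kappa(b)\|u\|_{L^2(q)}$ for all $u\in V$ and all $b$ in the support of $q$. Hence

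$$
\mathbb E\big[v[a]-q^\top v\big]=\mathbb E\big[(v-\bar v)[a]\big]\le\frac d{4\gamma}+\gamma\,\mathbb E\|v-\bar v\|_{L^2(q)}^2\le\frac d{4\gamma}+\gamma\,\mathbb E\|v-\hat v\|_{L^2(q)}^2 .
$$

The first inequality is AM–GM. The second holds because the mean minimizes squared error.

For computation, maximize the left side of the lemma over $(v,a)$. The result is a convex function of $q$, whose value and a subgradient are found by solving $K$ convex quadratic programs. The subgradient has entries of size at most $1+4\gamma$. The ellipsoid method therefore minimizes this function to accuracy $d/(2\gamma)$ in the stated time. ∎

Given a matrix $\hat Y$ of oracle predictions, respond to $p$ with $q=\mathrm{Explore}(V(x_t),\hat Yp,\gamma)$. Apply Lemma 5 to $v=f(x_t)p$, which is within $\varepsilon_t$ of $P_tp$ in each coordinate. Jensen's inequality and $2\varepsilon_t\le1/\gamma+\gamma\varepsilon_t^2$ give

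$$
\max_a(P_tp)[a]-q^\top P_tp\le\frac{2d}\gamma+\gamma\Big(\varepsilon_t^2+\mathbb E_{a\sim q,\,b\sim p}\big(\hat Y[a,b]-f(x_t)[a,b]\big)^2\Big). \tag{3}
$$

The right value of $\gamma$ depends on $C_2$. We run several *tracks* with decreasing values of $\gamma$ and symmetrize their mixture. All tracks then face the same distribution of targets, so differences in their expected outcomes equal differences in their regrets. A track that falls far behind a more exploratory one adopts that track's original rule.

Fix $R\ge\max\{1,\mathrm{Reg}_{\rm Sq}(T)\}$ and put $B=\sqrt{dTR}$. We may assume $B<T$, since $\mathrm{BR}_T\le T$ always holds. Set

$$
J=\lceil\log_2(T/B)\rceil,\qquad\gamma_j=\frac{B}{2^jR},\qquad\alpha_j=3^{-j}\ \ (1\le j\le J),\qquad\alpha_0=1-\sum_{j=1}^J\alpha_j .
$$

**Algorithm 1: SymDB**

For each track $k\in\{0,\dots,J\}$, create an oracle copy, a score $G(k)=0$, and a pointer $i(k)=k$. In round $t$:

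1. Receive $x_t$. Collect the predictions of copy $j$ in a matrix $\hat Y_t^j$, for every $j$.
2. Define $\phi_t^j(p)=\mathrm{Explore}(V(x_t),\hat Y_t^jp,\gamma_j)$ and $\phi_t=\sum_k\alpha_k\phi_t^{i(k)}$.
3. Compute $\nu_t$ from Lemma 2 for $\phi_t$, with $\tau=1/T$.
4. Independently draw $p_t\sim\nu_t$ and $k_t\sim\alpha$. Then independently draw $a_t\sim\phi_t^{i(k_t)}(p_t)$ and $b_t\sim p_t$.
5. Play $(a_t,b_t)$ and observe $o_t$. Update copy $k_t$ with $((x_t,a_t,b_t),o_t)$, and add $o_t/\alpha_{k_t}$ to $G(k_t)$.
6. For each $k$, if some $j>i(k)$ has $G(j)-G(k)\ge40\cdot2^jB$, set $i(k)$ to the largest such $j$.

**Theorem 6.** *Under Assumptions 1 and 2, there is a universal constant $c$ such that, for every environment and $f\in\mathcal F$,*

$$
\mathbb E[\mathrm{BR}_T]\le c\sqrt{dT\big(R+\mathbb E\,C_2(f)\big)} .
$$

*If also $R\ge c\log(2/\delta)$, then with probability at least $1-\delta$,*

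$$
\mathrm{BR}_T\le400\Big(\sqrt{dTR}+\sqrt{dT\,C_2(f)}\Big).
$$

Appendix C contains the proof. Standard regression oracles give the following instances.

**Corollary 7.** *Let $W=\inf_{f\in\mathcal F}\sqrt{dT\,\mathbb E\,C_2(f)}$. The expected regret of* SymDB *is:*

- *$O(\sqrt{dT\log|\mathcal F|}+W)$ for a finite class with $|\mathcal F|\ge2$, using exponential weights, for which $\mathrm{Reg}_{\rm Sq}(T)=O(\log|\mathcal F|)$;*
- *$O(\sqrt{dnT\log T}+W)$ for linear predictors with parameters and features in the unit ball of $\mathbb R^n$, using the Vovk–Azoury–Warmuth forecaster, for which $\mathrm{Reg}_{\rm Sq}(T)=O(n\log T)$;*
- *$O(\sqrt d\,T^{3/4}+W)$ for the same predictors in a Hilbert space, using online gradient descent, for which $\mathrm{Reg}_{\rm Sq}(T)=O(\sqrt T)$.*

**Remark 2 (Computational complexity).** Step 1 requests $K^2(J+1)$ predictions. Evaluating $\phi_t$ needs no further access to the oracle, so Lemmas 2 and 5 bound the remaining work by $\mathrm{poly}(K,\log T)$. Together with Theorem 6, this proves Theorem 1.

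## 5 Discussion: A Barrier for Black-Box Reductions

With $C$ corrupted rounds, Theorem 4 pays $O(C)$, while Theorem 1 pays $O(\sqrt{KTC})$. We show that the oracle model forces this gap.

Call a learner *black-box* if it accesses $\mathcal F$ only through the oracle. It may clone or rewind the oracle, request any number of predictions, and make updates with arbitrary real or synthetic examples.

**Proposition 8.** *Let $R\ge4$, and let $\zeta$ be any random variable in $[0,1/2]$. There is a random instance with $\mathcal F=\{f\}$, an oracle with regret at most $R$ on every sequence, and errors $\varepsilon_t$ that are independent copies of $\zeta$, with the following property. Every black-box learner that makes at most $e^{R/128}/20$ updates has*

$$
\mathbb E[\mathrm{BR}_T]\ge\tfrac1{30}\min\Big\{T,\sqrt{KT\big(R+\mathbb E\,C_2(f)\big)}\Big\}.
$$

A constant $\zeta$ gives uniform misspecification, and $\zeta\in\{0,1/2\}$ gives corrupted rounds. Any fixed polynomial budget of updates is covered once $R$ is a large enough multiple of $\log(KT)$.

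*Proof.* Put $\varepsilon^2=\mathbb E\zeta^2$ and $\Delta^2=\min\{1/4,\ K(\varepsilon^2+R/T)/128\}$.

*The instance.* The contexts are $x_t=t$. Independently for each context $x$, draw a uniform arm $\sigma_x$, a copy $\zeta_x$ of $\zeta$, and a skew-symmetric matrix $H_x$ with uniform signs above the diagonal. Define

$$
P_x[a,b]=\Delta\big(\mathbf 1\{a=\sigma_x\}-\mathbf 1\{b=\sigma_x\}\big),\qquad f(x)=P_x+\zeta_xH_x .
$$

Let $\mu$ be this product prior. Note that $\mathbb E\,C_2(f)=\varepsilon^2T$.

*The oracle.* Let $\mathsf L$ predict the mean of $f(z)$ under $\mu$ reweighted by $\exp(-\text{cumulative square loss}/32)$. As a function of its inputs, $\mathsf L$ does not depend on the realized $f$. The oracle follows $\mathsf L$ until its regret against the realized $f$ exceeds $R-4$, and predicts $f$ afterwards. One example adds at most $4$ to the regret, so the regret never exceeds $R$.

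*A fixed sequence of examples.* Write the regret of $\mathsf L$ against $f$ as $S=\sum_xS_x$, where $S_x$ collects the examples with context $x$. Then $S_x$ depends only on $f(x)$.

Consider one increment $U=(\hat y-y)^2-(f(z)-y)^2$, and let $s^2$ be the variance of $f(z)$ under the current weights. Under these weights, $\mathbb EU=-s^2$ and $\mathbb EU^2\le16s^2$. Since $e^u\le1+u+u^2$ for $|u|\le1$, we get $\mathbb Ee^{U/32}\le1-s^2/64$.

The weights remain a product over contexts, and the factors for context $x$ telescope to $\mathbb E_\mu e^{S_x/32}$. Examples with $a=b$ have $U=0$ and leave the weights unchanged. At the first example with context $x$ and $a\ne b$, we have $s^2\ge\varepsilon^2$. So either $S_x=0$ identically, or

$$
\mathbb E_\mu e^{S_x/32}\le1-\varepsilon^2/64. \tag{4}
$$

*The ideal run.* Suppose that $\mathsf L$ answers all requests. Given the learner's transcript at any time, the posterior is a product over contexts. At a context with observed duel $(a,b,o)$, its density relative to $\mu$ is $1+oP_x[a,b]$. This density has second moment at most $1+2\Delta^2/K$. At other contexts, the posterior equals the prior.

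By Cauchy–Schwarz and (4), each context with an observed duel satisfies

$$
\mathbb E_{\rm post}\,e^{S_x/64}\le\max\big\{1,\ e^{\Delta^2/K-\varepsilon^2/128}\big\}\le e^{R/(128T)} .
$$

Every other context contributes a factor of at most one. Hence $\mathbb E_{\rm post}\,e^{S/64}\le e^{R/128}$, and Markov's inequality gives $\Pr_{\rm post}(S>R-4)\le2e^{-R/128}$.

Each update creates one new sequence, which is determined by the transcript. By a union bound over updates, the real and ideal runs coincide with probability at least $9/10$.

*The regret.* The arm $\sigma_t$ is a best response to every distribution. So $\mathbb E[\mathrm{BR}_T]$ is the expectation of

$$
\Delta\sum_t\Big(1-\tfrac12\mathbf 1\{a_t=\sigma_t\}-\tfrac12\mathbf 1\{b_t=\sigma_t\}\Big)\in[0,\Delta T].
$$

In the ideal run, $(a_t,b_t)$ is independent of $\sigma_t$, so this expectation is at least $\Delta T/2$. In the real run it is therefore at least $2\Delta T/5$, which implies the claim. ∎

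The proposition concerns access through the square loss oracle alone. It remains open which stronger oracles, implementable for rich classes, would give the additive guarantee of Theorem 4 efficiently.

## A Appendix for Sec. 1: MinMaxDB under Corruption

We give an instance with $O(\sqrt T)$ corrupted rounds on which MinMaxDB, the algorithm of Saha and Krishnamurthy (2022), has linear regret.

Take $K=3$ and two contexts $x,x'$. Let $g(x)$ be the rock-paper-scissors matrix with off-diagonal entries $\pm1$. In $g(x')$, arm 1 always beats arms 2 and 3, and $g(x')[2,3]=0$. Let $\mathcal F=\{f\}$, with $f(x)=0$ and $f(x')=-g(x')$. The oracle predicts $g$ until its regret against $f$ is positive, and then predicts $f$. Thus $\mathrm{Reg}_{\rm Sq}(T)=4$ is a valid bound.

The first $\lceil200\sqrt T\rceil$ rounds use $(x,g(x))$, and the rest use $(x',f(x'))$. MinMaxDB draws both arms independently from a distribution $p$ with $\hat Yp\le15/\gamma$ coordinatewise, where $\gamma=\sqrt{15T}$.

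In the first phase, this constraint puts $p$ within $O(T^{-1/2})$ of uniform. Each duel between distinct arms lowers the oracle's regret by one, and other duels do not change it. So the regret ends the phase below $-100\sqrt T$ with probability $1-o(1)$.

In the second phase, $p[1]\ge1-15/\gamma$ until the oracle switches. Distinct arms meet with probability at most $30/\gamma$, and each meeting raises the oracle's regret by at most $4$. The expected total rise is at most $120T/\gamma\le31\sqrt T$. By Markov's inequality, for large $T$ the oracle never switches with probability at least $1/2$. On that event, every round of the second phase costs at least $p[1]$, so $\mathbb E[\mathrm{BR}_T]=\Omega(T)$.

## B Appendix for Sec. 3: The Factor Two Is Optimal

Take one context and $K=m^2$ arms, split into groups $\Gamma_1,\dots,\Gamma_m$ of size $m\ge3$. For $a\in\Gamma_i$ and $b\notin\Gamma_i$, let $f_i[a,b]=\frac12-\frac1m$. Extend by skew-symmetry and set all other entries to zero. Let $\mathcal F=\{f_1,\dots,f_m\}$.

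Environment $i$ draws a fresh uniform arm $w_t\in\Gamma_i$ in each round. For $a\in\Gamma_i$ and $b\notin\Gamma_i$, it sets $P_t[a,b]=\mathbf 1\{a=w_t\}-\frac1m$, and it completes the matrix in the same way. Then $C_1(f_i)=T/2$.

Since $\mathbb EP_t=0$, the learner sees independent fair signs in every environment. The law of its play therefore does not depend on $i$. The response $w_t$ gains $1-\frac1m$ against arms outside $\Gamma_i$, and zero against arms inside it. Averaging over $i$ shows that in some environment,

$$
\mathbb E[\mathrm{BR}_T]\ge\big(1-\tfrac1m\big)^2T=2\big(1-\tfrac1m\big)^2C_1(f_i).
$$

This holds for every $T$, and the coefficient tends to $2$ as $m$ grows.

## C Appendix for Sec. 4: Proof of Theorem 6

Fix $f$ and write $C_2=C_2(f)$. Let $i_t(k)$ be the pointer used in round $t$, and let $G_t(k)$ be the score after round $t$. Define the regret of rule $j$ in round $t$ and the cumulative regret of track $k$ by

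$$
r_t(j)=\mathbb E_{p\sim\nu_t}\Big[\max_a(P_tp)[a]-\phi_t^j(p)^\top P_tp\Big]\in[0,2],\qquad\rho_t(k)=\sum_{s\le t}r_s(i_s(k)).
$$

Inequality (2) applies to $\phi_t$ and gives

$$
\mathrm{BR}_T\le1+\sum_k\alpha_k\,\rho_T(k). \tag{5}
$$

Let $\bar G_t(k)=\sum_{s\le t}\mathbb E_{p\sim\nu_s}[\phi_s^{i_s(k)}(p)^\top P_sp]$. Then $G_t(k)-\bar G_t(k)$ is a martingale, and

$$
\bar G_t(j)-\bar G_t(k)=\rho_t(k)-\rho_t(j). \tag{6}
$$

Finally, define the estimation error of copy $j$ by

$$
A_t(j)=\mathbb E_t\Big[\big(\hat Y_t^j[a_t,b_t]-f(x_t)[a_t,b_t]\big)^2\ \Big|\ k_t=j\Big].
$$

Call a level $j\in\{1,\dots,J\}$ *typical* if both of the following hold:

$$
\sum_{t=1}^TA_t(j)\le8C_2+4^{j+1}R, \tag{7}
$$

$$
|G_t(k)-\bar G_t(k)|\le2^jB\quad\text{for all }t\le T\text{ and }k\le j. \tag{8}
$$

### C.1 Concentration

**Lemma 9.** *Level $j$ fails to be typical with probability at most $(2j+3)\exp(-(4/3)^jR/256)$.*

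*Proof.* Write $\hat y=\hat Y_t^j[a_t,b_t]$ and $y=f(x_t)[a_t,b_t]$. Put

$$
U_t=\mathbf 1\{k_t=j\}\big((\hat y-o_t)^2-(y-o_t)^2\big).
$$

Assumption 1 gives $\sum_tU_t\le R$. Given $k_t=j$ and the duel, the mean of $U_t$ is

$$
(\hat y-y)^2+2(\hat y-y)\big(y-P_t[a_t,b_t]\big)\ge\tfrac12(\hat y-y)^2-2\varepsilon_t^2 .
$$

Also $|U_t|\le4$ and $U_t^2\le16(\hat y-y)^2$. Using $e^u\le1+u+u^2$ for $|u|\le1$, we obtain

$$
\mathbb E_t\,e^{-U_t/64}\le1-\frac{\alpha_j}{256}\big(A_t(j)-8\varepsilon_t^2\big)\le\exp\Big(-\frac{\alpha_j}{256}\big(A_t(j)-8\varepsilon_t^2\big)\Big).
$$

Hence $\exp\big(\sum_t[\alpha_j(A_t(j)-8\varepsilon_t^2)/256-U_t/64]\big)$ has mean at most one. By Markov's inequality, with probability at least $1-e^{-u}$,

$$
\sum_tA_t(j)\le8C_2+3^j(4R+256u).
$$

Taking $u=(4/3)^jR/256$ gives (7), because $4\cdot3^j+4^j\le4^{j+1}$ for $j\ge1$.

For (8), we use the inequality of Freedman (1975). If a martingale starts at zero, has increments bounded by $b$, and has total conditional variance at most $v$, then its absolute value ever reaches $\lambda$ with probability at most $2\exp(-\lambda^2/(2v+2b\lambda/3))$.

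For $k\le j$ we have $\alpha_k\ge3^{-j}$, so we may take $b=2\cdot3^j$ and $v=3^jT$. Let $\lambda=2^jB$, which satisfies $\lambda\le2T$ and $\lambda^2\ge4^jTR$. The failure probability for each $k$ is then at most $2\exp(-(4/3)^jR/5)$. A union bound over the $j+1$ values of $k$ completes the proof. ∎

### C.2 The Pointers

Let $j^\star$ be the smallest integer $j\ge1$ such that $4^jR\ge C_2$ and all levels from $j$ to $J$ are typical. The second condition is vacuous if $j>J$.

**Lemma 10.** *On every sample path, $\mathrm{BR}_T\le200\cdot2^{j^\star}B$.*

*Proof.* If $j^\star>J$, then $\mathrm{BR}_T\le T\le2^{j^\star}B$. So assume $j^\star\le J$.

Suppose that $j^\star\le j\le J$ and that $i_s(j)=j$ for all $s\le t$. Then copy $j$ has been trained on duels from its own rule. By (3), (7), and $C_2\le4^jR$,

$$
\sum_{s\le t}r_s(j)\le\frac{2dT}{\gamma_j}+\gamma_j\big(9C_2+4^{j+1}R\big)\le15\cdot2^jB. \tag{9}
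$$

Put $m_k=\max\{k,j^\star\}$. We show by induction on $t$ that, for all $k$,

$$
i_t(k)\le m_k\qquad\text{and}\qquad\rho_t(k)\le73\cdot2^{m_k}B. \tag{10}
$$

The pointer bound holds at $t=1$. Suppose it holds through round $t$. We deduce the regret bound at $t$ and the pointer bound at $t+1$.

*Tracks $k\ge j^\star$.* Pointers never decrease, so $i_s(k)=k$ for all $s\le t$. The regret bound follows from (9).

*Tracks $k<j^\star$.* Let $s\le t$ be the last round with $i_s(k)<j^\star$. Step 6 of round $s-1$ did not move this pointer to $j^\star$ or beyond, so

$$
G_{s-1}(j^\star)-G_{s-1}(k)<40\cdot2^{j^\star}B .
$$

This also holds for $s=1$, when both scores are zero. By (6), (8), and (9),

$$
\rho_{s-1}(k)\le(40+2+15)\,2^{j^\star}B .
$$

Round $s$ adds at most $2\le2^{j^\star}B$. Rounds $s+1,\dots,t$ use rule $j^\star$. Since all regrets $r$ are nonnegative, (9) shows that these rounds add at most $15\cdot2^{j^\star}B$. The total is at most $73\cdot2^{j^\star}B$.

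*The next pointer.* For any $k$ and any $j$ with $m_k<j\le J$, equations (6) and (8), together with $\rho_t(j)\ge0$, give

$$
G_t(j)-G_t(k)\le\rho_t(k)+2\cdot2^jB\le\big(\tfrac{73}2+2\big)2^jB<40\cdot2^jB .
$$

Hence $i_{t+1}(k)\le m_k$, which completes the induction.

Now substitute (10) into (5). Since $\sum_k\alpha_k2^k\le3$, we get

$$
\mathrm{BR}_T\le1+73B\big(2^{j^\star}+3\big)\le200\cdot2^{j^\star}B. \qquad∎
$$

### C.3 Completing the Proof

By minimality, either $j^\star=1$, or $4^{j^\star-1}R<C_2$, or level $j^\star-1$ is not typical. Therefore

$$
2^{j^\star}\le2+2\sqrt{C_2/R}+\sum_{j=1}^J2^{j+1}\,\mathbf 1\{j\text{ is not typical}\}. \tag{11}
$$

By Lemma 9 and $R\ge1$, the last sum has expectation at most

$$
\sum_{j\ge1}2^{j+1}(2j+3)\,e^{-(4/3)^j/256},
$$

which is a finite universal constant. Lemma 10 and Jensen's inequality now give the bound in expectation.

For the second claim, use $(4/3)^j\ge1+j/3$. The probability that some level is not typical is at most

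$$
e^{-R/256}\sum_{j\ge1}(2j+3)\,e^{-jR/768}.
$$

This is at most $\delta$ when $R\ge c\log(2/\delta)$ and $c$ is large enough. If all levels are typical, the last sum in (11) vanishes, and Lemma 10 gives $\mathrm{BR}_T\le400\big(B+\sqrt{dTC_2}\big)$. ∎
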